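# Time to Full Decentralization under Sybil-Proof Fixed Block Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

A blockchain has a *Sybil cost* if running several nodes costs one player more than it costs several players. Kwon et al. argued that, without such a cost, full decentralization is almost impossible even in unlimited time. We ask instead how long it takes. We consider anonymous incentive systems that divide a fixed reward in every block, with no negative payments. Players reinvest their rewards and maximize their expected reward in the current block.

First, for every $\eta>0$, we construct one system with no Sybil cost that reaches exactly equal powers with probability 1 from every initial state, provided that players do not pool. Splitting is strictly unprofitable. Pooling gains at most $\eta$ block rewards per pooled node, and nothing when there are two players.

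Second, we determine the optimal time for fixed initial shares and a fixed success probability. Let $N$ be the initial total power in block rewards. Let $\rho\notin\mathbb Z$ be the initial rich-poor ratio, $1+\varepsilon$ the target ratio, and $J\ge1$ the number of integers in $[1+\varepsilon,\rho)$. Among systems in which a split harms no other node, the optimal time is $\Theta(N^{2^J})$. If there is a Sybil cost $c\in[1/N,1]$ and a split may do total harm $c$, it is $\Theta(N/c^J)$. For two players, these bounds are optimal among all Sybil-proof systems.

## 1 Introduction

In a proof-of-stake blockchain, rewards become stake and stake earns further rewards. The incentive system therefore determines how power is distributed in the long run. Rewarding small nodes generously would even out this distribution, but a rich player can pose as many small nodes.

Kwon et al. [1] formalized this tension. They showed that a large enough Sybil cost allows full decentralization. For systems without one, they argued that proportional rewards are optimal, and bounded the probability that such rewards close the gap between rich and poor. This leaves two questions. What does resistance to Sybil nodes rule out by itself? And what does a small Sybil cost buy?

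**Full decentralization.** With a fixed block reward, Sybil resistance prevents the rich-poor ratio of two players from *drifting* down across an integer. It allows drift between integers, and it allows a fair lottery to carry the ratio across one. Combining the two, we construct a system without Sybil costs that equalizes any finite set of players with probability 1, as long as they do not pool (Theorem 4.5). An arbitrarily small cost of pooling suffices to prevent pooling. With two players no such cost is needed, so the general impossibility claim of [1] fails in that case.

**Impossibility of fast decentralization.** Crossing a gap $D$ by chance takes about $D^2$ blocks, and the rewards issued meanwhile widen the next gap. Each integer therefore squares the total power. A Sybil cost $c$ replaces squaring by
$$\Phi_c(x)=x\cdot\min\{x,1/c\},\qquad\text{where }1/0=\infty .$$
Among systems in which a split does at most $c$ harm to other nodes, the optimal time to cross $J$ integers is of the order of the $J$-fold iterate $\Phi_c^J(N)$, uniformly in $c$ (Theorem 5.2).

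For a majority player, a lower bound of this form holds in every Sybil-proof system (Theorem 5.3). For example, let $c=0$ and let one player own 90% of a total power of $10^6$ block rewards. Except with probability below $10^{-7}$, this player keeps a majority for more than $10^{340}$ blocks.

## 2 Importance of Integer Ratios

Consider two players with powers $2.6x$ and $x$. Allocate three seats by the D'Hondt method, and pay each seat a third of the block reward. The rich player holds 72% of the power but wins only two seats, and no split wins a third. The ratio therefore falls towards 2. It never reaches 2, because the gap $\alpha_1-2\alpha_2$ stays constant.

Now add a small fair bet between the players to every block. Expected rewards do not change, but the gap performs a random walk. Stop the bets once the gap is negative, and reduce the number of seats to two. Each player now wins one seat, and the ratio falls towards 1.

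We will show that this procedure extends to any number of players and has optimal speed.

## 3 System Model

We use the model of [1] with a fixed block reward and no operating costs.

**Consensus protocol.** There are $n\ge2$ players. Player $i$ runs one node with power $\alpha_i>0$. The *state* is $\alpha=(\alpha_1,\dots,\alpha_n)$, its total is $S$, and its *shares* are $\alpha/S$. For a set $I$ of nodes, $\alpha(I)=\sum_{i\in I}\alpha_i$.

**Incentive system.** For each block height $t$ and each finite vector of node powers, a system specifies the distribution of a reward vector $R$ with
$$R_i\ge0,\qquad \sum_iR_i=1 .$$
The utility of node $i$ is $U_i(\alpha)=E[R_i]$, where we omit $t$. Utilities are *anonymous*: permuting the nodes permutes their utilities.

Rewards are reinvested, so $\alpha^{t+1}=\alpha^t+R^t$ and the total at time $t$ is $N+t$. As in [1], players judge splitting and pooling by their utility in the current block.

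**Decentralization.** Let $\alpha_\delta$ be the $h$-th smallest power, where $h=\max\{1,\lceil\delta n/100\rceil\}$, and put
$$\rho(\alpha)=\alpha_{\max}/\alpha_\delta .$$
A state is $(n,\varepsilon,\delta)$-*decentralized* [1] if $\rho(\alpha)\le1+\varepsilon$. We write $\tau$ for the first time this holds. The initial value of $\rho$ corresponds to $1/f_\delta$ in [1]. A state is *equal* if all powers coincide, which is full decentralization.

## 4 Conditions for Full Decentralization

### 4.1 Conditions

A *split* of node $i$ replaces it by finitely many nodes of total power $\alpha_i$. We write $\alpha'$ for the resulting vector. Let $c\in[0,1]$ and $\eta\in(0,1)$. Each condition below must hold at every height and for every vector of powers.

**Condition 1 (No Sybil nodes, NS($c$)).** After any split of node $i$, its parts have total utility at most $U_i(\alpha)+c$.

Every system that satisfies condition NS-0 of [1] with a Sybil cost of at most $c$ per block satisfies NS($c$). Since the total reward is fixed, NS($c$) is equivalent to $\sum_{l\ne i}(U_l(\alpha)-U_l(\alpha'))\le c$. The next condition does not let one node's gain offset another's loss.

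**Condition 2 (Harmless splits, HS($c$)).** After any split of node $i$,
$$\sum_{l\ne i}\max\{U_l(\alpha)-U_l(\alpha'),0\}\le c .$$

HS($c$) implies NS($c$). Every rule $U_i=w(\alpha_i)/\sum_lw(\alpha_l)$ with a positive superadditive weight $w$ satisfies HS(0), because a split cannot increase the denominator.

**Condition 3 (Almost proportional rewards, AP($\eta$)).** Every node has $U_i(\alpha)\ge\alpha_i/S-\eta$, and merging $s$ nodes raises their total utility by at most $\eta s$.

Under AP($\eta$), a pooling cost of $\eta$ per pooled node and block removes any profit from delegation. All three conditions are preserved when rules are mixed with fixed probabilities.

### 4.2 Two Reward Rules

The D'Hondt method with $M$ seats lists the quotients $\alpha_i/s$ for $s=1,2,\dots$ and gives a seat to each of the $M$ largest. Ties are broken uniformly at random. Let $k_i$ be the number of seats of node $i$. Let $P=P(k)$ be the set of nodes with a seat, and $T=T(k)$ the set of nodes with the most seats. Define the cone
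$$\mathcal C_k=\Big\{x\in\mathbb R_{\ge0}^n:\ \frac{x_i}{k_i+1}<\frac{x_l}{k_l}\ \text{ for all }i\text{ and all }l\in P\Big\}.$$
If $k$ can be drawn at $\alpha$, then $\alpha$ satisfies these inequalities weakly. If $\alpha\in\mathcal C_k$, then $k$ is drawn with certainty.

**Drift rule $\mathsf D(M,\eta)$.** Draw $k$ and pay $R=(1-\eta)\alpha/S+\eta k/M$.

**Lottery rule $\mathsf L(M,c)$.** Draw $k$, put $q=(\alpha(P)+k(T))/M$, and define a target
$$\alpha_i^*=\begin{cases}k_i(q-1)&i\in T,\\ k_iq&i\in P\setminus T,\\ \alpha_i&i\notin P.\end{cases}$$
With $\theta_M=1/(5M^2)$, let
$$e=\alpha^*-\alpha,\qquad d=\|e\|_\infty/\theta_M,\qquad y=e/\max\{1,d\}.$$
Draw an independent sign $\xi\in\{-1,1\}$ with mean $c$, and pay $R=k/M+\xi y$.

The vector $y$ sums to zero, vanishes outside $P$, and has $\|y\|_\infty\le\theta_M$. Hence $R$ is a valid reward vector.

Both rules have one exception: in an equal state, they divide the reward equally. By symmetry, this does not change any utility.

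**Lemma 4.1.** *The rule $\mathsf D(M,\eta)$ satisfies HS(0) and AP($\eta$). The rule $\mathsf L(M,c)$ satisfies HS($c$), and it satisfies AP($\eta$) if $M\ge2/\eta$. Under $\mathsf D(M,\eta)$ and $\mathsf L(M,0)$, $U_i$ is nondecreasing in $\alpha_i$.*

The lottery decides who will lose the next seat. Call $\alpha$ *ready for $k$* if $\alpha\in\mathcal C_k$ and the power per seat $\alpha_i/k_i$ takes a single value on $T$ and larger values on $P\setminus T$.

**Lemma 4.2.** *Let $\alpha$ be ready for a vector $k$ with $M$ seats and largest entry $K$.*

1. *We have $\alpha_i\le K\alpha_l$ for all $i$ and all $l\in P$.*
2. *If $K\ge2$ and $1\le s\le|T|$, every allocation of $M-s$ seats at $\alpha$ is obtained from $k$ by removing one seat from each of $s$ members of $T$.*
3. *If all entries of $k$ coincide, then $\alpha$ is equal.*

Put $\Lambda=\lceil2/\eta\rceil$. A *stage with $M$ seats* runs $\mathsf D(M,\eta)$ for $L_1$ blocks and then $\mathsf L(\Lambda M,c)$ for $L_2$ blocks. By Lemma 4.1, it satisfies HS($c$) and AP($\eta$).

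**Lemma 4.3.** *For all $M\ge1$ and $\eta,\beta\in(0,1)$, there is $A\ge1$ with the following property. For all $c\in[0,1]$ and $X\ge1$, the lengths can be chosen with $X+L_1+L_2\le A\Phi_c(X)$ so that the stage succeeds with probability at least $1-\beta$ from every state of total at most $X$. Success means that the final state is equal, or is ready for the seat vector drawn in the first block.*

The three lemmas are proved in Appendices A and B.

### 4.3 Possibility of Full Decentralization

A *sweep* runs stages with $M,M-1,\dots,2$ seats. Each successful stage makes a richest node lose the next seat.

**Theorem 4.4.** *For all $M\ge2$ and $\eta,\beta\in(0,1)$, there is a constant $A$ with the following property. For all $c\in[0,1]$ and $X\ge1$, there is a sweep of at most $A\Phi_c^{M-1}(X)$ blocks that satisfies HS($c$) and AP($\eta$). From every state with total at most $X$ and all shares above $1/(M+1)$, it ends in an equal state with probability at least $1-\beta$.*

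Repeating ever larger sweeps removes all dependence on the initial state.

**Theorem 4.5.** *For every $\eta\in(0,1)$, there is a system with the following properties.*

1. *It satisfies HS(0) and AP($\eta$).*
2. *When there are at least two nodes, each utility is positive and strictly increasing in the node's own power, and every split into two or more parts is strictly unprofitable.*
3. *For every $n\ge2$ and every initial state, with probability 1 the state becomes equal in finite time and remains equal.*

Both theorems are proved in Appendix C.

Merging all nodes gains nothing, because the total reward is fixed. In the terminology of [1], this system thus satisfies GR-$n$, ND-2, NS-0 and ED-$(0,0)$ with zero Sybil cost. **For $m=2$, the four conditions of [1] can hold together without a Sybil cost.** For larger $m$, their non-delegation condition ND-$m$ holds up to $\eta$ per node.

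## 5 Impossibility of Fast Decentralization

### 5.1 The Optimal Time

The lower bounds rest on a rich node's ability to imitate poorer ones.

**Lemma 5.1.** *Let $b\ge1$ be an integer.*

1. *Under NS($c$), if $\alpha_i\ge b(S-\alpha_i)$, then $U_i-b(1-U_i)\ge-(b+1)c$.*
2. *Under HS($c$), if $l\ne i$ and $\alpha_i\ge b\alpha_l$, then $U_i-bU_l\ge-(b+1)c$.*

**Theorem 5.2.** *Fix $n\ge2$, positive shares $p$, $\varepsilon\ge0$, $\delta$, and $\eta,\beta\in(0,1)$. Suppose that $\rho=\rho(p)$ is not an integer and that $[1+\varepsilon,\rho)$ contains $J\ge1$ integers. There are constants $a,A,N_0>0$ such that the following hold for all $N\ge N_0$ and all $c\in[0,1]$, with initial state $Np$.*

1. *Every system satisfying HS($c$) has*
$$\Pr\big[\tau\le a\,\Phi_c^J(N)\big]\le\beta .$$
*If $n=2$, this holds for every system satisfying NS($c$).*
2. *Some system satisfying HS($c$) and AP($\eta$) is, with probability at least $1-\beta$, $(n,\varepsilon,\delta)$-decentralized at all times $t\ge A\,\Phi_c^J(N)$.*

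The system in part 2 uses $p$ and $N$ only to choose its seat counts and stage lengths. The next theorem needs only Condition 1.

**Theorem 5.3.** *Fix $n\ge2$, $\beta\in(0,1)$ and positive shares $p$ with $p_1>1/2$. Let $J=\lceil p_1/(1-p_1)\rceil-1$. There are $a,N_0>0$ such that, for all $N\ge N_0$, all $c\in[0,1]$ and every system satisfying NS($c$) started at $Np$, player 1 keeps a strict majority up to time $a\,\Phi_c^J(N)$ with probability at least $1-\beta$.*

Two players with ratio $M-\frac12$ have shares above $1/(M+1)$ and give $J=M-1$. **The time in Theorem 4.4 is therefore optimal in the worst case, up to a constant factor, among all systems satisfying NS($c$).**

The proofs are in Appendices D and E.

### 5.2 Intuition and Implication

The iterates of $\Phi_c$ have two simple regimes:
$$\Phi_0^J(N)=N^{2^J},\qquad\qquad \Phi_c^J(N)=N/c^J\quad\text{if }c\ge1/N .$$
For $\varepsilon=0$, we have $J=\lfloor1/f_\delta\rfloor$.

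Without a Sybil cost, a gap of size $D$ must be crossed by chance, in about $D^2$ blocks. A Sybil cost lets the designer bias the lottery by $c$, which takes about $D/c$ blocks. **In this model, an arbitrarily small constant Sybil cost lowers the degree of the optimal time in $N$ from $2^J$ to 1.**

### 5.3 Question and Answer

**[Q1] "Where does the reduction to proportional rewards in [1] fail?"** The last lemma in the proof of Theorem 5.1 of [1] bounds the rich player's utility from below using a state in which *both* players have been cut into equal units. Sybil resistance only allows the rich player's own node to be cut. The two states agree when the poor player holds a single unit, so the step is valid at integer ratios. We do not dispute that exactly proportional rewards are unlikely to equalize.

**[Q2] "What if players plan ahead?"** Our positive results use the per-block rationality of [1]. A far-sighted player might accept a loss now to avoid losing a seat later. We make no equilibrium claim for such players.

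**[Q3] "Is the system of Theorem 4.5 practical?"** No. It shows that Sybil resistance and near-proportionality cannot yield an impossibility theorem over unlimited time. Theorems 5.2 and 5.3 give the obstruction that they do yield.

## 6 Discussion

We consider what happens when each restriction is changed.

**Exact proportionality.** If $\eta=0$, Condition 3 forces $U_i=\alpha_i/S$. Shares are then martingales, so by optional stopping the probability of ever reaching an equal state is at most $n\min_ip_i$. Theorem 4.5 therefore needs $\eta>0$.

**Variable total reward.** Paying $2^{1-\nu}$ to each of $\nu$ nodes is Sybil-proof [6]. For fixed $n$ and $\varepsilon>0$, it decentralizes in $O(N)$ blocks. Our lower bounds thus concern systems that cannot withhold the reward.

**Harmful splits.** For $n\ge3$, HS cannot in general be replaced by NS in Theorem 5.2(1). Consider the following rule. If the second and third largest nodes together hold a strict majority, the three largest nodes receive $1/3$ each. Otherwise the largest node receives everything, with ties broken uniformly. In the first case, the remaining nodes together hold less than the third largest, so the top three are well defined.

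To verify NS(0), we check that merging a set of nodes never lowers its utility.

- In the first case, a set containing exactly one of the top three still receives $1/3$. A set containing at least two becomes a majority and receives 1.
- In the second case, merging a largest node with others makes it the unique largest and does not increase the second or third largest power. It then receives 1.
- All other sets had utility 0.

Three players who each hold less than half receive $1/3$ forever. They reach ratio $1+\varepsilon$ within $\lceil3N/(2\varepsilon)\rceil$ blocks, however poor the third is.

## 7 Related Work

**Impossibility.** The closest work is [1], which supplies our model and the idea of optimizing over reward distributions. Chen et al. [2] and Leshno and Strack [3] characterize proportional rewards by resistance to both splitting and merging. Theorem 4.5 shows that the long-run consequence of this characterization does not survive an arbitrarily small tolerance for merging.

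Karakostas et al. [4, Lemma 1] observe that the best rate of return at an integer multiple of a capital is at least the rate at that capital. Lemma 5.1 is a version of their imitation argument for competing nodes. Bennett et al. [5] show that splitting makes concave voting power grow at least linearly. These results are static and do not bound the time to decentralize.

**Analysis.** Stake dynamics under proportional rewards are studied through Pólya urns in [7, 8, 9], and under type-dependent rewards with myopic players in [10]. Pemantle [11] studies urns whose drift vanishes at a point without changing sign, which resembles our integer barriers. Alternating a drift with unbiased noise is the principle of a Brownian ratchet [12]. To our knowledge, the time bounds above are new.

**Solutions.** Earlier proposals use pools and pledges [13], assume a sufficiently high Sybil cost [14], or let the total reward vary [6, 15]. That the D'Hondt method encourages coalitions and discourages schisms is classical [16], and Appendix A reproves the versions of its properties that we need. Cox [17] relates it to electing the top $M$ candidates by single votes, which is the model of delegated proof of stake in [1].

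## 8 Conclusion and Direction

With a fixed block reward and players who optimize per block, the absence of a Sybil cost does not rule out full decentralization once pooling has any positive cost. When splits are harmless, it does force each integer below the rich-poor ratio to square the time required. Two questions remain open: the optimal time for each initial state with $n\ge3$ under NS($c$) alone, and what can be achieved with players who discount future rewards.

## References

[1] Y. Kwon, J. Liu, M. Kim, D. Song, Y. Kim. Impossibility of full decentralization in permissionless blockchains. AFT 2019. Full version arXiv:1905.05158.

[2] X. Chen, C. Papadimitriou, T. Roughgarden. An axiomatic approach to block rewards. AFT 2019.

[3] J. Leshno, P. Strack. Bitcoin: An axiomatic approach and an impossibility theorem. *AER: Insights*, 2020.

[4] D. Karakostas, A. Kiayias, C. Nasikas, D. Zindros. Cryptocurrency egalitarianism: A quantitative approach. arXiv:1907.02434.

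[5] A. Bennett, P. Vander Vos, M. Belenkiy, D. V. Le. Concave is the new linear: Sybil attacks collapse anti-plutocratic DAO voting. arXiv:2605.18990.

[6] B. Mazorra, N. Della Penna. The cost of Sybils, credible commitments, and false-name proof mechanisms. arXiv:2301.12813.

[7] G. Fanti et al. Compounding of wealth in proof-of-stake cryptocurrencies. arXiv:1809.07468.

[8] I. Roşu, F. Saleh. Evolution of shares in a proof-of-stake cryptocurrency. *Management Science*, 2021.

[9] W. Tang. Stability of shares in the proof of stake protocol: Concentration and phase transitions. arXiv:2206.02227.

[10] D. Ferraioli, P. Penna, M. Schneider, C. Ventre. Blockchain monetary policy, strategic participation, and the dynamics of decentralization. arXiv:2512.16514.

[11] R. Pemantle. When are touchpoints limits for generalized Pólya urns? *Proc. AMS*, 1991.

[12] P. Reimann. Brownian motors: Noisy transport far from equilibrium. *Physics Reports*, 2002.

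[13] L. Brünjes, A. Kiayias, E. Koutsoupias, A.-P. Stouka. Reward sharing schemes for stake pools. arXiv:1807.11218.

[14] S. Motepalli, H.-A. Jacobsen. How does stake distribution influence consensus? Analyzing blockchain decentralization. arXiv:2312.13938.

[15] L. Kiffer, R. Rajaraman. HaPPY-Mine: Designing a mining reward function. arXiv:2103.12229.

[16] M. Balinski, H. P. Young. Stability, coalitions, and schisms in proportional representation systems. IIASA Research Report RR-77-17, 1977.

[17] G. Cox. SNTV and d'Hondt are "equivalent". *Electoral Studies*, 1991.

[18] C. McDiarmid. Concentration. In *Probabilistic Methods for Algorithmic Discrete Mathematics*, Springer, 1998.

# Appendix

We write $\Phi=\Phi_c$. This function is increasing, and $\Phi(x)\ge x$ for $x\ge1$. Moreover,
$$\Phi(ax)\ge a^2\Phi(x)\quad(0<a\le1),\qquad \Phi(Ax)\le A^2\Phi(x)\quad(A\ge1).\tag{1}$$

## A Proofs of Lemmas 4.1 and 4.2

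We first establish three properties of the seat allocation.

*Splitting.* Fix a quotient of value $x$ that belongs to a node $l\ne i$. Let $u$ quotients be greater than $x$, and let $v$ be at least $x$. This quotient wins a seat with probability $\Pr[(1-Z)u+Zv\le M]$, where $Z$ is uniform on $[0,1]$. This is nonincreasing in $u$ and in $v$.

A node of power $z$ contributes $\lceil z/x\rceil-1$ to $u$ and $\lfloor z/x\rfloor$ to $v$. Both are nondecreasing and superadditive in $z>0$. Hence neither splitting node $i$ nor lowering its power can decrease $E[k_l]$. In particular, $E[k_i]$ is nondecreasing in $\alpha_i$.

*Quota.* Let $x$ be the smallest winning quotient. Then $\alpha_l\ge k_lx$ for all $l$, so $x\le S/M$. Also $\alpha_i\le(k_i+1)x$. Therefore $k_i/M\ge\alpha_i/S-1/M$.

*Merging.* Merge a set $I$ of $s$ nodes. Let $k$ and $k'$ be any allocations before and after, and let $k'_I$ be the seats of the merged node. If $k'_I>k(I)$, some node $l\notin I$ has $k'_l+1\le k_l$. Put $x=\alpha_l/k_l$. Then $\alpha(I)\le(k(I)+s)x$, while $\alpha(I)/k'_I\ge\alpha_l/(k'_l+1)\ge x$. So in all cases $k'_I\le k(I)+s$.

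**Proof of Lemma 4.1.** The proportional part of $\mathsf D(M,\eta)$ is unaffected by splits and merges, and its seat part has total weight $\eta$. This gives AP($\eta$), and the splitting property gives HS(0).

The utility of $\mathsf L(M,c)$ is
$$E[k]/M+cE[y]=(1-c)E[k]/M+c\,E[k/M+y].$$
On the right, a split causes other nodes no loss in the first term. The second term is nonnegative with total $c$, so HS($c$) holds.

On the left, $|y_i|\le\theta_M$. The quota property gives $U_i\ge\alpha_i/S-1/M-\theta_M$. The merging property bounds the gain from merging by $s/M+(s+1)\theta_M$. For $M\ge2/\eta$, these imply AP($\eta$).

Monotonicity follows from that of $E[k_i]$ and $\alpha_i/S$. ∎

**Proof of Lemma 4.2.** Let $x$ be the common power per seat on $T$. Every node in $P$ has power at least $x$. Nodes in $T$ have power $Kx$, which proves part 3. For $i\notin T$, membership in $\mathcal C_k$ gives $\alpha_i<(k_i+1)x\le Kx$. This proves part 1.

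The $M$ winning quotients strictly exceed all others. Among them, the last quotient of each member of $T$ equals $x$, and all the rest are larger. Removing the $s$ smallest proves part 2. ∎

## B Proof of Lemma 4.3

Equal states remain equal, and the exception in the rules has no effect before an equal state is reached. It therefore suffices to analyze the rules without the exception.

We use the following fact. If $k$ has $M$ seats and $x\ge0$, then
$$\|x-k/M\|_\infty\le\theta_M\quad\Longrightarrow\quad x\in\mathcal C_k.\tag{2}$$
Indeed, for $l\in P$ and any $i$, the inequality $2\theta_M<1/(M(M+1))$ gives
$$\frac{x_i}{k_i+1}\le\frac1{M+1}+\theta_M<\frac1M-\theta_M\le\frac{x_l}{k_l}.$$
Also, adding a vector of $\mathcal C_k$ to one that satisfies the inequalities of $\mathcal C_k$ weakly gives a vector of $\mathcal C_k$.

**Drift.** Let $k$ be drawn in the first block, and let $S\le X$ be the starting total. The next state is a positive combination of $\alpha$ and $k/M$, so it lies in $\mathcal C_k$. By induction, $k$ is drawn in every block of the drift.

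The $s$-th block multiplies the difference between the share vector and $k/M$ by $1-\eta/(S+s)$. After $L$ blocks, the sup norm of this difference is at most
$$\prod_{s=1}^L\Big(1-\frac\eta{S+s}\Big)\le\Big(\frac{S+1}{S+1+L}\Big)^{\eta}.\tag{3}$$
Put $M'=\Lambda M$ and $L_1=\lceil\theta_{M'}^{-1/\eta}(X+1)\rceil$. Since $k/M=\Lambda k/M'$, (2) and (3) show that the state lies in $\mathcal C_{\Lambda k}$ after $L_1$ blocks.

**Lottery.** The first lottery block therefore draws $\Lambda k$. By (2), both possible reward vectors lie in $\mathcal C_{\Lambda k}$. By induction, every lottery block draws $\Lambda k$.

Adding $\Lambda k/M'$ to $\alpha$ raises $q$ by $1/M'$, and hence adds the same vector to $\alpha^*$. Adding $\xi y$ leaves $\alpha^*$ unchanged. A block thus changes $e$ to $e-\xi y$, and so
$$d_{t+1}=d_t-\xi_t\min\{1,d_t\}.$$
Zero is absorbing, and $\lceil d_{t+1}\rceil\le\lceil d_t\rceil-\xi_t$ whenever $d_t>0$. Hence $d$ has reached zero by the time the walk $W_t=\xi_0+\dots+\xi_{t-1}$ first reaches $D=\lceil d_0\rceil$.

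For a fair walk, the reflection principle gives
$$\Pr\Big[\max_{t\le L}W_t<D\Big]=\Pr[-D\le W_L<D]\le D/\sqrt L .$$
A positive bias only lowers this probability. If $c>0$, the expected hitting time is $D/c$, so Markov's inequality also applies. Thus
$$\Pr[d_L>0]\le\frac{D}{\max\{\sqrt L,\,cL\}}.\tag{4}$$

For $i\in P$, we have
$$e_i=\Big(\frac{k_i}{M}\alpha(P)-\alpha_i\Big)+\Lambda k_i\Big(\frac{k(T)}M-\mathbf 1_{i\in T}\Big).$$
At the start of the lottery, this gives $\|e\|_\infty\le X+L_1+M'$. So $D\le A_1X$ for some $A_1=A_1(M,\eta)\ge1$.

Take $L_2=\lceil(A_1/\beta)^2\Phi(X)\rceil$. Since $\Phi(X)$ equals $X^2$ or $X/c$, the bound (4) is at most $\beta$. Also $X+L_1+L_2\le A\Phi(X)$ for some $A=A(M,\eta,\beta)$.

Finally, suppose that $d=0$. Then $\alpha_i/k_i$ equals $\Lambda(q-1)$ on $T$ and $\Lambda q$ on $P\setminus T$. Moreover, $\mathcal C_{\Lambda k}\subseteq\mathcal C_k$ because $\Lambda k_i+1\le\Lambda(k_i+1)$. The state is therefore ready for $k$. ∎

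**Chaining stages.** Run $r$ stages in succession from a total of at most $X$, each with failure probability $\beta/r$. Let $A$ be the largest of their constants, and use the successive bounds $X_0=X$ and $X_{i+1}=A\Phi(X_i)$ on the total. All stages succeed with probability at least $1-\beta$. By (1), the number of blocks and the final total are both at most
$$A^{2^r-1}\Phi^r(X).\tag{5}$$

## C Proofs of Theorems 4.4 and 4.5

**Proof of Theorem 4.4.** Chain the $M-1$ stages. Their length is bounded by (5). Suppose that all succeed.

Every node has a seat in the first block. Otherwise, an unseated node $i$ would satisfy $\alpha_l\ge k_l\alpha_i$ for all $l\ne i$. This gives $S-\alpha_i\ge M\alpha_i$, contrary to the assumption on shares. In particular, $n\le M$.

Consider a stage that seats every node and does not end in an equal state. By Lemma 4.2(3), its seat vector is not constant, so the members of $T$ have at least two seats. By Lemma 4.2(2), the next stage also seats every node.

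Unless the state is already equal, the stage with $n$ seats therefore draws $(1,\dots,1)$ and ends in an equal state. Later stages preserve equality. ∎

**Proof of Theorem 4.5.** Run sweeps $u=1,2,\dots$ in succession, and let $t_u$ be the first block of sweep $u$. Give this sweep the parameters $c=0$, $\eta/2$, $\beta=1/4$ and
$$X_u=u+t_u,\qquad M_u=uX_u+1 .$$
This schedule is deterministic and depends only on $\eta$. Independently in each block $t\ge0$, with probability $\gamma_t=\eta2^{-t-3}$, replace the scheduled rule by the proportional-to-squares payment $R_i=\alpha_i^2/\sum_l\alpha_l^2$ of [2].

With at least two nodes, this payment is positive and strictly increasing in $\alpha_i$. A split into two or more parts strictly raises the payment of every other node. Together with Lemma 4.1, this proves HS(0) and part 2. The scheduled rules satisfy AP($\eta/2$) and $\gamma_t\le\eta/2$, so the mixture satisfies AP($\eta$).

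Fix an initial state, and let $u\ge\max\{N,1/\min_i\alpha_i^0\}$. Powers never decrease. At time $t_u$, the total is thus at most $X_u$, and every share is at least $1/(uX_u)>1/(M_u+1)$.

Some block of the sweep is replaced with probability at most $\sum_t\gamma_t\le1/4$. By Theorem 4.4, sweep $u$ therefore ends in an equal state with probability at least $1/2$, whatever happened earlier. Every rule used preserves equality, which proves part 3. ∎

*Remark.* If utilities must depend on $\alpha$ alone, use $\lfloor S\rfloor$ in place of the height. Splits and merges do not change it, and it increases by one per block. The same proof gives all conclusions except monotonicity in a node's own power.

## D Proofs of the Lower Bounds

**Proof of Lemma 5.1.** For part 1, split node $i$ into $b$ copies of every other node, plus a remainder if one is left. Let $V$ be the total utility of the original other nodes after the split. By anonymity, the copies receive $bV$, so $(b+1)V\le1$. The parts receive $1-V\ge b/(b+1)$. Hence $U_i\ge b/(b+1)-c$, which is the claim.

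For part 2, split node $i$ into $b$ copies of node $l$ and a possible remainder. By HS($c$) and anonymity, each copy receives at least $U_l(\alpha)-c$. By NS($c$), $U_i(\alpha)+c\ge b(U_l(\alpha)-c)$. ∎

**Crossing one integer.** We use the maximal Azuma–Hoeffding inequality [18]. If each difference of a martingale lies, given the past, in an interval of length $w$, then the martingale falls by $x>0$ within $L$ steps with probability at most $\exp(-2x^2/(w^2L))$.

Let $Y$ be the gap $\alpha_i-b(S-\alpha_i)$ under NS($c$), or the gap $\alpha_i-b\alpha_l$ under HS($c$). Its increments lie in $[-b,1]$. By Lemma 5.1, their conditional means are at least $-(b+1)c$ while $Y>0$.

Suppose that $Y\ge D>0$ at a stopping time $\sigma$, and that $(b+1)cL<D$. Stop $Y$ when it first becomes nonpositive, and apply the inequality to its martingale part. Conditionally on the past at $\sigma$, we obtain
$$\Pr\big[Y_t\le0\text{ for some }t\in[\sigma,\sigma+L]\big]\le\exp\Big(-\frac{2(D-(b+1)cL)^2}{(b+1)^2L}\Big).\tag{6}$$

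**Proof of Theorem 5.2(1).** Put $B=\lceil\rho\rceil-1$ and $b_0=\lceil1+\varepsilon\rceil$, so that $J=B-b_0+1$. Let $\tau_b$ be the first time at which $\rho(\alpha^t)\le b$. Then
$$0=\tau_{B+1}\le\tau_B\le\dots\le\tau_{b_0}\le\tau .$$
Take $N_0=2nB^2$ and $g=\min\{p_{\max}-Bp_\delta,\ 1/(2nB)\}>0$.

Fix $b\in\{b_0,\dots,B\}$. Suppose that $\sigma=\tau_{b+1}$ is finite, and let $S=N+\sigma$. We claim that at time $\sigma$,
$$\alpha_{\max}-b\alpha_\delta\ge gS.\tag{7}$$
For $b=B$, this follows from the definition of $g$. For $b<B$, the ratio exceeded $b+1$ one block earlier. In one block, $\alpha_{\max}$ does not fall and $\alpha_\delta$ rises by at most 1. So $\alpha_\delta<\alpha_{\max}/(b+1)+1$ at time $\sigma$, and
$$\alpha_{\max}-b\alpha_\delta>\frac{\alpha_{\max}}{b+1}-b\ge\frac S{nB}-B\ge\frac S{2nB}.$$

At time $\sigma$, fix a richest node $i$ and a set $I$ of $h$ poorest nodes. By (7), $i\notin I$ and every gap $\alpha_i-b\alpha_l$ with $l\in I$ is at least $gS$. As long as these gaps stay positive,
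$$b\,\alpha_\delta\le b\max_{l\in I}\alpha_l<\alpha_i\le\alpha_{\max},$$
so $\tau_b$ has not occurred.

Put $\lambda=1+\ln(nJ/\beta)$, $a_1=g^2/(2\lambda(B+1)^2)$ and $L=a_1\Phi(S)$. Then $(b+1)cL\le gS/2$ and $L\le a_1S^2$. By (6) and a union bound over $I$,
$$\tau_b>a_1\Phi(N+\tau_{b+1})$$
except with conditional probability at most $ne^{-\lambda}\le\beta/J$.

With probability at least $1-\beta$, either $\tau=\infty$ or all $J$ of these inequalities hold. By (1), they give $\tau>a_1^{2^J-1}\Phi^J(N)$.

For $n=2$, the two kinds of gap coincide, so NS($c$) suffices. ∎

**Proof of Theorem 5.3.** Repeat the preceding proof with $b_0=1$. Replace $\alpha_{\max}$ by $\alpha_1$, $\alpha_\delta$ by $S-\alpha_1$, and $n$ by 2. Only the gap $\alpha_1-b(S-\alpha_1)$ is tracked, and (6) applies to it under NS($c$).

The proof of (7) for $b<B$ now needs $\alpha_1\ge S/2$ at time $\sigma$. This holds because the ratio exceeded $b+1\ge2$ one block earlier, so $\alpha_1>2(S-1)/3\ge S/2$. ∎

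**The example in Section 1.** Let $c=0$, $N=10^6$ and $p_1=0.9$. Fix $b\le8$. When $\alpha_1/(S-\alpha_1)$ is first at most $b+1$, we have $S-\alpha_1\ge S/(b+2)$ and $\alpha_1-(b+1)(S-\alpha_1)\ge-(b+1)$. The gap for $b$ is then at least $D=S/(b+2)-(b+1)$.

By (6), this gap stays positive for $D^2/(10(b+1)^2)$ blocks, except with probability $e^{-20}$. Iterating for $b=8,7,\dots,1$ gives totals of approximately
$$1.3\cdot10^7,\ \ 3.4\cdot10^9,\ \ 3.8\cdot10^{14},\ \ 8\cdot10^{24},\ \ 7\cdot10^{45},\ \ 10^{88},\ \ 10^{173},\ \ 4\cdot10^{343}.$$
The total failure probability is at most $8e^{-20}<10^{-7}$.

## E Proof of Theorem 5.2(2)

Since $\rho$ is not an integer, $B=\lfloor\rho\rfloor$. For $1\le b\le B$, define
$$k_i^b=\min\{\lfloor p_i/p_\delta\rfloor,\,b\},\qquad M_b=\sum_ik_i^b .$$
The largest entry of $k^b$ is $b$, and $M_b-M_{b-1}=|T(k^b)|$ for $b\ge2$. All these vectors seat the same set $P=\{i:p_i\ge p_\delta\}$. This set has at least $n-h+1$ members, so $\alpha_\delta\ge\min_{l\in P}\alpha_l$ in every state.

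Chain $J$ stages with $M_B,M_{B-1},\dots,M_{b_0}$ seats, starting with $X=N$. By (5), they take $O(\Phi^J(N))$ blocks. With probability at least $1-\beta$, all succeed. If the state ever becomes equal, it stays equal, so assume that it does not.

Exactly $M_B$ initial quotients are at least $Np_\delta$, so the first stage draws $k^B$. By Lemma 4.2(2), the following stages draw $k^{B-1},\dots,k^{b_0}$. The final state $\bar\alpha$ is ready for $k^{b_0}$, and its total is $\bar S=O(\Phi^J(N))$. There are two cases.

**Case $1+\varepsilon=b_0$.** Run $\mathsf D(M_{b_0},\eta)$ forever. As in Appendix B, every later state is a positive combination of $\bar\alpha$ and $k^{b_0}$. Both vectors satisfy $x_i\le b_0x_l$ for all $i$ and all $l\in P$, the first by Lemma 4.2(1). Hence the ratio stays at most $b_0$.

**Case $1+\varepsilon<b_0$.** Here $b_0\ge2$. Run $\mathsf D(M,\eta)$ forever with $M=M_{b_0-1}$. By Lemma 4.2(2), it draws $k^{b_0-1}$, and it keeps drawing this vector. Since $b_0-1<1+\varepsilon$, we can choose $\zeta\in(0,1/M)$ with
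$$\frac{b_0-1+M\zeta}{1-M\zeta}\le1+\varepsilon .$$
By (3), the shares stay within $\zeta$ of $k^{b_0-1}/M$ once $\zeta^{-1/\eta}(\bar S+1)$ further blocks have passed. From then on, the ratio is at most $1+\varepsilon$.

In both cases, the time is $O(\Phi^J(N))$ with a constant independent of $N$ and $c$. By Lemma 4.1, every rule used satisfies HS($c$) and AP($\eta$). ∎
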